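# Positive Bayesian Networks with Small Markov Blankets and Large Treewidth Have Universal Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network can be compiled into an arithmetic circuit whose size is exponential in treewidth. We ask whether special parameter values can make this circuit much smaller. Let $Pr$ be any strictly positive distribution on $n$ variables whose interaction graph (its minimal Markov network) has degree at most $\Delta$ and treewidth $w$. We prove that the weighted model count of every Boolean circuit of size $w/(\Delta\log n)^c$ is a linear combination of $2n+1$ values of the network polynomial of $Pr$, where $c$ is an absolute constant. Only the evidence indicators are varied, and the interactions may have any order and any strength. The reduction is exact, nonuniform and unconditional. It follows that, if the permanent of order $m$ needs circuits of size $2^{m^{\Omega(1)}}$, then positive networks with polylogarithmic Markov blankets and polynomial-size domains have quasi-polynomial circuits exactly when $w$ is polylogarithmic.

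## 1 Introduction

Let $Z$ be a fair coin, and let $A$ and $B$ independently copy it with probability $2/3$. In the notation of Darwiche [11], the polynomial $\mathcal F$ of this network satisfies

$$18\,\mathcal F=\lambda_{\bar z}(2\lambda_{\bar a}+\lambda_a)(2\lambda_{\bar b}+\lambda_b)+\lambda_z(\lambda_{\bar a}+2\lambda_a)(\lambda_{\bar b}+2\lambda_b).$$

The indicators are meant to be 0 or 1, but a circuit for $\mathcal F$ accepts any numbers. Set the barred indicators to 1, and put $\lambda_a=-2+\varepsilon m_A$, $\lambda_b=-2+\varepsilon m_B$ and $\lambda_z=\varepsilon^2d/9$. Then

$$18\,\mathcal F=\varepsilon^2(m_Am_B+d)+O(\varepsilon^3).$$

The leading coefficient sums over the two matchings of a single edge, with weights of our choice. The original probabilities have disappeared from it. This paper shows that the same thing can be done on a large scale, in every positive network with small Markov blankets and large treewidth.

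The motivation is the $O(n\exp(w))$ bound on compilation in [11]. That bound ignores the parameter values, and later compilers gained a great deal by exploiting them, through determinism, equal parameters and context-specific independence [4, 7]. The general hardness results do not limit such gains. Those of Chandrasekaran, Srebro and Harsha [6] and of Kwisthout, Bodlaender and van der Gaag [19], like that of Marx [21] for constraint satisfaction, fix the graph and let the reduction choose the tables. Lower bounds that hold for every instance of large treewidth, such as those in [1], concern restricted circuits without cancellation.

Here the parameters are given to us, and the circuit may use subtraction and arbitrary constants. Our results are as follows.

1. The polynomial of any positive network computes every weighted model count of size $w/(\Delta\log n)^c$. Here $w$ is the treewidth left after deleting the edges that the parameters make vacuous, and $\Delta$ bounds the Markov blankets.
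2. A circuit compiled for one such network, with fixed parameters, therefore gives a circuit of at most quadratically larger size for every network of about that size, with symbolic parameters.
3. For positive networks with small blankets and domains, and under hardness hypotheses stated below, $w$ determines the size of the smallest circuit.

Section 2 states these results and shows why their restrictions are needed. Section 3 uses evidence to cut a network into pieces joined by wires. Section 4 extracts a matching polynomial from the pieces, and Section 5 shows that this polynomial is universal. Section 6 concludes. The longer proofs are in the appendix.

## 2 Network Polynomials and Interaction Graphs

Let $f$ be a strictly positive function of $n\ge4$ variables, each with a finite domain of at least two values. The main example is the distribution of a Bayesian network with no zero parameter. Its polynomial is

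$$\mathcal F=\sum_{\mathbf x}f(\mathbf x)\prod_{x\sim\mathbf x}\lambda_x .$$

This is the canonical polynomial of [11] with the parameters fixed. We write $L(\cdot)$ for the least number of nodes in a circuit with binary additions and multiplications and arbitrary real constants. Logarithms are to base 2.

**Definition 1** *Variables $X$ and $Y$ interact if*
$$f(x,y,\mathbf z)f(x',y',\mathbf z)\ne f(x,y',\mathbf z)f(x',y,\mathbf z)$$
*for some values $x,x',y,y'$ and some instantiation $\mathbf z$ of the other variables. The interaction graph $G(f)$ joins the pairs that interact.*

Equivalently, the matrix of second derivatives $\partial^2\mathcal F(\mathbf e)/\partial\lambda_x\partial\lambda_y$ has rank at least two at some complete instantiation $\mathbf e$. For a Bayesian network, $G(f)$ is a subgraph of the moral graph, so its degree is at most the size of the largest Markov blanket.

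Choose a reference value for each variable. By Möbius inversion, $f=\prod_S\psi_S$ uniquely, where $\psi_S$ depends only on the variables in $S$ and equals 1 whenever one of them takes its reference value [2]. A nonempty $S$ with $\psi_S\not\equiv1$ is called a *term*.

**Lemma 1**

1. *Two variables interact exactly when some term contains both.*
2. *Shrinking domains creates no edge. An edge survives if its ends and their common neighbors keep their domains.*
3. *Fixing the variables outside $U$ at their reference values leaves exactly the terms contained in $U$.*
4. *$f$ factors over the components of $G(f)$. If $G(f)$ is connected, then $\mathcal F$ is irreducible over $\mathbb C$.*

*Proof.* The ratio of the two sides in Definition 1 involves only terms containing both $X$ and $Y$. When $x',y'$ are the reference values, it equals the product of those $\psi_S$. Uniqueness gives (1), and (2), (3) and the factorization follow. The polynomial $\mathcal F$ is homogeneous of degree one in the indicators of each variable. A nontrivial factorization of it would therefore split the variables into two sets with no interaction between them. ∎

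The *weighted model count* of a Boolean circuit $\varphi$ is
$$W_\varphi(z)=\sum_{y:\ \varphi(y)=1}\ \prod_{i:\ y_i=1}z_i .$$
The size of $\varphi$ counts its inputs and its gates, which have fan-in at most two.

**Theorem 1 (Universality)** *There is an absolute constant $c$ with the following property. Let $f$ be strictly positive, and let $G(f)$ have treewidth $w$ and degree at most $\Delta$, where $\Delta\ge2$. For every $\varphi$ of size at most $w/(\Delta\log n)^c$,*
$$W_\varphi(z)=\sum_{j=0}^{2n}\gamma_j\,\mathcal F(\lambda^{(j)}),$$
*where the $\gamma_j$ are constants and each coordinate of $\lambda^{(j)}$ is a constant or a constant multiple of some $z_i$. Hence $L(W_\varphi)=O(L(\mathcal F)^2)$. If $f$ is rational, the constants can be taken rational.*

The canonical polynomial of a network with $P$ symbolic parameters is a weighted model count of size $O(P\log P)$. The circuit has one input for each indicator and each parameter, and checks that the chosen inputs describe one instantiation. The permanent of order $m$ is a weighted model count of size $O(m^2)$. Increasing $c$ gives the following.

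**Corollary 1 (Transfer)** *For $f$ as in Theorem 1, let $N=w/(\Delta\log n)^c$. The canonical polynomial of every network with at most $N$ parameters has a circuit of size $O(L(\mathcal F)^2)$. So does the permanent of order $\lfloor\sqrt N\rfloor$.*

In the other direction, every term is a clique of $G(f)$. Variable elimination therefore gives $L(\mathcal F)=O(nd^{\,w+1})$, where $d$ is the largest domain size. Combining the two bounds gives two further corollaries.

**Corollary 2 (Characterization)** *Suppose that, for some $\delta>0$ and all large $m$, the permanent of order $m$ needs circuits of size $2^{m^\delta}$. Consider any family of positive networks in which $\Delta$ and $\log d$ are $(\log n)^{O(1)}$. The family has circuits of size $2^{(\log n)^{O(1)}}$ if and only if $w\le(\log n)^{O(1)}$.*

**Corollary 3 (The Exponent)** *Suppose that the hardest weighted model counts of size $m$ need circuits of size $2^{m^{1-o(1)}}$. In any family of positive networks with $w\to\infty$ and with $\Delta$, $\log n$ and $\log d$ all $w^{o(1)}$, we have $L(\mathcal F)=2^{w^{1\pm o(1)}}$.*

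We do not assume the exponential time hypothesis. The hypothesis of Corollary 3 is compatible with the circuits of size $2^{O(m/\sqrt{\log m})}$ reported in [25]. Lower bounds for the permanent have also been announced recently (see the account in [13]). We do not rely on them, but Corollary 1 transfers any such bound.

Three examples mark the limits of Theorem 1.

*Zeros.* Take one binary variable for each edge of a hexagonal grid, and fix a rooted spanning tree. Let the non-tree edges be fair coins, and let each tree edge be the parity of the other edges at its lower end. The moral graph has bounded degree and treewidth $\Theta(\sqrt n)$. Yet $\mathcal F$ sums over the even subgraphs of a planar graph, so a Pfaffian computes it in polynomial size [12].

*Large blankets.* Let one switch variable decide whether the rows or the columns of a square array form independent positive Markov chains. Then $w=\Theta(\sqrt n)$ and $L(\mathcal F)=O(n)$. The corollaries therefore need some bound on $\Delta$. A network with a few large blankets may still be covered, because Theorem 1 also applies to $f$ conditioned on any evidence.

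*Hard evidence.* Make the parities in the first example noisy. With values $\pm1$, the distribution is proportional to $\prod_{v\ne\text{root}}(1+\frac12\prod_{e\ni v}x_e)$, and Theorem 1 applies. Now expand the product and sum out the unobserved edges. The only vertex sets that contribute are unions of components of the unobserved graph, so $Pr(\mathbf e)$ is a product over these components and is easy to compute. The theorem is thus about the polynomial, and hence about soft evidence. Broadrick et al. [5] obtained a similar separation using deterministic parities.

## 3 Cutting a Network into Pieces and Wires

The first step is to simplify the interaction graph using evidence alone. We cannot delete an edge by changing a parameter. Moreover, fixing a variable may delete edges between its neighbors, as it does under context-specific independence.

**Definition 2** *A graph is wired along a loopless multigraph $H$ if its vertices can be partitioned into connected cells whose quotient graph is $H$ with every edge subdivided five times.*

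**Theorem 2 (Wiring)** *For $f$ as in Theorem 1, one can fix some variables so that the interaction graph of the others is wired along a multigraph of treewidth at least $\lfloor w/(\Delta\log n)^{O(1)}\rfloor$. The exponent is absolute.*

For pairwise models this is a statement about induced minors. Korhonen [18] proved an induced grid theorem with an exponential dependence on the degree. Bonnet et al. [3] obtained a polynomial dependence for graphs that exclude a fixed biclique as a subgraph. We use their method of contracting sets, passing to a subgraph of degree three, and expanding the sets again. Each round of this method loses treewidth. We adapt it to terms of any size, and we first find a restriction on which five rounds suffice, whatever the degree.

## 4 Differentiating at a Zero

The second step removes the dependence on the parameter values. The *matching polynomial* of $H$ is

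$$M_H(m,d)=\sum_{\text{matchings }I}\ \prod_{e\in I}d_e\prod_{u\text{ not covered by }I}m_u .$$

**Theorem 3 (Leading Derivative)** *Let $f$ be strictly positive, with $G(f)$ wired along $H$. One can replace each indicator by an expression of the form $a$, $a+b\varepsilon m_u$ or $b\varepsilon^2d_e$, with constants $a,b$, so that*
$$\mathcal F=\varepsilon^{|V(H)|}M_H(m,d)+O(\varepsilon^{|V(H)|+1}).$$
*If $f$ is rational, the constants can be taken rational.*

The proof follows the opening example. Each wire contains a variable that can cut it. When all wires are cut, $\mathcal F$ is a product with one factor for each vertex of $H$, and we move to a point where every factor vanishes. A factor can then become nonzero on its own, at order $\varepsilon$, or together with a neighbor, at order $\varepsilon^2$. The main work is to show that the second contribution can be kept nonzero for every choice of parameters.

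## 5 Computing with Matchings

Jerrum [14] showed that counting the matchings of planar graphs is hard. Passing through a grid minor of $H$ would, however, lose a power of the treewidth. We embed the target graph directly instead.

A graph is *subcubic* if its degree is at most three. A *crossover* $\chi$ is a subcubic graph drawn in a disc, with four legs reaching the boundary. An *expansion* of a graph $J$ is obtained by repeating two operations: subdividing an edge, and replacing two edges $uu',vv'$ by a copy of $\chi$ whose legs go, in cyclic order, to $u,v,u',v'$.

**Theorem 4 (Embedding)** *For every crossover there is a constant $c'$ with the following property. Every graph with at most $n$ vertices and treewidth $\omega$ contains, as a subgraph, an expansion of every subcubic graph with no isolated vertices and at most $\omega/(\log n)^{c'}$ edges.*

**Theorem 5 (Gadgets)** *There is a crossover with the following property. For every $\varphi$ of size $s$, there is a subcubic $J$ with $O(s)$ edges and no isolated vertices such that the matching polynomial of every expansion of $J$ specializes to a nonzero multiple of $W_\varphi$. The vertex weights used are rational, and each edge weight is rational or $\pm z_i$.*

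*Proof of Theorem 1.* Obtain $H$ from Theorem 2 and $J$ from Theorem 5. For large $c$, Theorem 4 finds an expansion of $J$ in $H$. Set $d_e=0$ and $m_u=1$ outside this expansion, and use the weights of Theorem 5 inside it. Fixing a variable amounts to setting its indicators to 0 and 1.

By Theorem 3, a nonzero multiple of $W_\varphi$ is now one coefficient of a polynomial in $\varepsilon$ of degree at most $2n$. Interpolation at $2n+1$ points gives the identity. Finally, $L(\mathcal F)$ is at least the number of indicators, which gives the size bound. ∎

## 6 Conclusion

For positive networks with small Markov blankets, no choice of parameters makes the polynomial much easier than its treewidth suggests, unless weighted model counting as a whole becomes easier. This covers context-specific independence, equal parameters and any other regularity in the tables, and it covers compilers that use cancellation. The result concerns exact circuits with indicators for every variable. It leaves open the classification of networks with zeros, with variables that carry no indicators, or with very large blankets.

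## Appendix: Proofs

### A. Tools

We write $\partial S$ for the set of edges leaving $S$. A graph on $V$ has *edge expansion* $\sigma$ if always $|\partial S|\ge\sigma\min(|S|,|V\setminus S|)$. Two sets *touch* if they intersect or are joined by an edge. A *separation* $(A,B)$ is a pair of sets covering the vertices, with no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$.

Besides the Chernoff and Cheeger inequalities and the asymmetric local lemma, we use the following results.

**(T1)** A graph of treewidth $w$ has a set $T$ of $\Omega(w)$ *terminals* with $|\partial S|\ge\min(|S\cap T|,|T\setminus S|)$ for all $S$. For any vertex weights, it also has a set of at most $w+1$ vertices whose removal leaves no component with more than half the weight [24].

**(T2)** Suppose that the vertices of $J$ are assigned connected sets of $G$, that adjacent vertices get touching sets, and that each vertex of $G$ lies in at most $b$ sets. Then $\mathrm{tw}(J)+1\le b(\mathrm{tw}(G)+1)$. To see this, replace each bag by the vertices whose sets meet it. In particular, contracting disjoint connected sets of size at most $b$ divides $\mathrm{tw}+1$ by at most $b$.

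**(T3)** A graph of treewidth $w$ has a subcubic subgraph of treewidth $\Omega(w/\mathrm{polylog}\,w)$ [8], and a grid minor of side $w^{\Omega(1)}$ [9].

**(T4)** Let $Y$ be a vertex set with $1\le|Y|\le a$, and let $h>|Y|(a+2|Y|)$. Suppose that $G$ has an $h\times h$ grid minor, and that no separation $(A,B)$ of order less than $|Y|$ has $Y\subseteq A$ and a row of the grid in $B$. Then $G$ has an $a\times a$ grid minor in which each of the first $|Y|$ branch sets of the first column contains a vertex of $Y$ [22, statement 2.1].

**(T5)** On an even number $N$ of points, one can adaptively choose $O(\log^2N)$ bisections so that, whatever perfect matchings across them are returned, their union has edge expansion $\Omega(1)$ with positive probability [17].

**(T6)** An $N$-vertex multigraph with minimum cut $s>0$ has $O(N^{2j})$ cuts of size at most $js$, for each integer $j\ge1$ [15].

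In the proofs of Theorems 2 and 4 we may assume that the treewidth exceeds any fixed power of $\Delta\log n$ and of $\log n$, respectively. Otherwise the statements are trivial.

### B. Routing with Conflicts

The two lemmas of this section are each used twice. The first is a version of the clustering of Chekuri and Chuzhoy [9]. The second combines the random layers of Rao and Zhou [23] with routing by the local lemma [20].

Let $G$ be connected, with at most $n$ vertices, degree at most $\Delta$, and $k$ terminals as in (T1). Let $\Delta\le K\le k/2$ and $\alpha=1/(8\log n)$. A *port* of a set $C$ is an edge leaving $C$, regarded as sitting at its end in $C$. We call $C$ a *cluster* if:

- it has at most $K$ ports and at most $k/2$ terminals;
- every split $C=A\cup B$ is crossed by at least $\alpha\min(a,b)$ edges, where $a$ and $b$ count the ports of $C$ sitting in $A$ and in $B$.

Singletons are clusters, and clusters are connected. Partition $G$ into clusters with the least total number of ports.

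**Lemma 2 (Port Graph)** *There is a multigraph $V$ on the ports of these clusters, of degree $O(\log^2n)$, with a set $T'$ of $k$ marked ports, such that the following hold.*

1. *Each edge either joins the two ports of one edge of $G$, or joins two ports of one cluster and is realized by a path in that cluster. Each edge of $G$ lies on $O(\log^3n)$ of these paths.*
2. *For every $S\subseteq V$, both $\min(|S|,|V\setminus S|,K)$ and $\min(|S\cap T'|,|T'\setminus S|)$ are $O(|\partial S|)$.*

*Proof.* We first show that a vertex set $S$ of $G$ with at most $k/2$ terminals and $|\partial S|\le K$ splits into clusters with at most $2|\partial S|$ ports in all.

Repeatedly split along a cut that violates the second condition. No part has more ports than its parent. Pay for the new ports by charging $2\alpha$ to each old port on the side with fewer ports. That side has at most two thirds as many ports as its parent, so each port is charged at most $2\alpha\log_{3/2}K\le1/2$ in total. The final number $P$ of ports thus satisfies $P\le|\partial S|+P/2$, as required.

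By the minimality of the partition, every union $S$ of clusters now satisfies
$$|\partial S|\ge\min\big(\pi(S)/2,\ \pi(\bar S)/2,\ K\big),\tag{1}$$
where $\pi$ counts the ports of all clusters in a set.

In each cluster, put two tokens on every port. By the max-flow min-cut theorem, any bisection of the tokens can be matched by paths in the cluster with congestion $\lceil2/\alpha\rceil$. Apply (T5) and identify the two tokens of each port. This gives the edges inside the cluster, and they have edge expansion $\Omega(1)$. Add an edge between the two ports of each edge of $G$ that joins two clusters.

By (T1), a cluster has at least as many ports as terminals. Mark one port for each terminal.

Given $S\subseteq V$, round it to a union of clusters by majority. This moves $O(|\partial S|)$ ports, and the resulting cut of $G$ has $O(|\partial S|)$ edges. Statement 2 follows from (1) and (T1). ∎

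**Lemma 3 (Routing)** *There is an absolute constant $c_1$ with the following property. Let $V$ be a multigraph with at most $n^2$ vertices and degree at most $\Lambda$, for an integer $\Lambda\ge\log n$. Let $T$ be a set of $k\ge2K$ vertices, and suppose that for all $S$,*
$$\Lambda|\partial S|\ge\min(|S|,|V\setminus S|,K),\qquad\Lambda|\partial S|\ge\min(|S\cap T|,|T\setminus S|).$$
*Let "conflict" be a reflexive symmetric relation in which each vertex conflicts with at most $g$ vertices, and suppose that $K\ge g\Lambda^{c_1}$.*

*Then every subcubic $J$ with no isolated vertices and at most $k/K$ edges has a subdivision $J^*$ whose vertices $x$ can be assigned connected sets $B_x\subseteq V$ of size at most $\Lambda^{c_1}$, such that:*

- *the sets of adjacent vertices touch;*
- *there is no conflict between the sets of distinct nonadjacent vertices.*

*Proof.* Write "poly" for a bound $\Lambda^{O(1)}$ whose exponent does not depend on $c_1$. We use two facts.

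*Walks.* Consider a graph whose degree, inverse edge expansion and logarithm of size are poly. From each vertex there is a random walk of poly length with a uniform endpoint, such that each vertex lies on poly of these walks in expectation. To obtain it, run the symmetric lazy walk until every endpoint has at least half its uniform probability, and then reweight the endpoints. This at most doubles the probability of any walk.

*Joining.* Suppose that items have random paths, called *tails*, and are grouped into blocks of at most three items whose endpoints have the same distribution. Let $q(a,b)$ be the probability that independent tails of $a$ and $b$ conflict. Declare some pairs of blocks *checked*. Suppose that $\sum_bq(a,b)\le1/24$ for each $a$, where $b$ ranges over the blocks checked against that of $a$.

Then the tails can be chosen so that those of each block share their endpoint and no checked pair of blocks conflicts. Indeed, sample the blocks independently, each with a common endpoint. The bad events involving one block have total probability at most $1/8$. The events on which a bad event depends thus have total probability at most $1/4$, and the local lemma applies.

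**Step 1: hubs.** Put $\sigma=1/(8\Lambda^2)$. Take a maximal family of disjoint *cores*, which are sets of at least $K$ vertices inducing edge expansion $\sigma$.

Let $S$ avoid the cores. Split it repeatedly along cuts of expansion less than $\sigma$. This cuts at most $\sigma|S|\log|S|\le|S|/(4\Lambda)$ edges. Each final part $P$ has fewer than $K$ vertices by maximality, so $|\partial P|\ge|P|/\Lambda$. Hence $|\partial S|\ge|S|/(2\Lambda)$.

In particular a core exists. By Cheeger's inequality for the killed walk, the lazy walk from any vertex reaches a core within poly steps with probability at least $1/2$. Sample one such walk from each vertex, independently and conditioned on success. By Chernoff's inequality, we can fix these walks so that each vertex lies on poly of them.

The vertices sent to one core form a *hub*. The tail of a vertex is its fixed walk, followed by a random walk in the core with a uniform endpoint. Tails have poly length, and each vertex lies on poly tails in expectation.

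Let $\Gamma$ be obtained from $V$ by identifying each hub to a point, keeping loops. Each hub has at least $K$ vertices, so every cut of $\Gamma$ has at least $K/\Lambda$ edges.

**Step 2: sampling edges.** Let $V$ have $m$ edges. Give each end of an edge its own copy of the tail of its vertex. For edges $e,e'$, let $q(e,e')$ be the sum of the conflict probabilities over their four pairs of ends. Then $\sum_{e'}q(e,e')\le g\cdot\mathrm{poly}$.

Say that $e$ and $e'$ *clash* if $e=e'$ or $q(e,e')>1/(100\log m)$. Choose $D=g\cdot\mathrm{poly}$ to bound both this sum and the number of edges that clash with any one edge.

Draw edges uniformly and independently in $\ell$ phases of $pm$ draws each. Here $\ell=\mathrm{poly}$ is determined in Step 3, and $1/2000\le p\ell D\le1/1000$. Thus $pK\ge\Lambda^{c_1}/\mathrm{poly}$. *Keep* a draw if it clashes with no earlier draw. We need three estimates.

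(a) For each $e$, the sum of $q(e,e')$ over the draws $e'$ not clashing with $e$ is at most $1/24$, except with probability $m^{-2}$. Indeed, its mean is at most $1/1000$ and its summands are at most $1/(100\log m)$.

(b) From a fixed set of at most $s$ edges, the first phase draws at most $2ps$, except with probability $e^{-\Omega(ps)}$.

(c) From a fixed set of $s$ edges, every phase keeps at least $ps/4$, except with probability $(\ell+1)e^{-\Omega(ps)}$. To see this, count for each draw the edges of the set that clash with it. These counts are independent, are at most $D$, and have total mean at most $s/1000$. Their total exceeds $s/2$ with probability at most $2^{-s/(2D)}$. Until it does, each draw is a kept edge of the set with conditional probability at least $s/(2m)$. Chernoff's inequality finishes the estimate.

Choose one edge at each vertex of $T$, obtaining a set $E_T$ of at least $k/2$ edges. The edges of $E_T$ kept in the first phase are the *anchors*, and their ends are the *tokens*. Group the later phases into *layers* of $32\Lambda$ phases.

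Consider a cut of $\Gamma$ with $s$ edges. At most $\Lambda s+s\le2\Lambda s$ edges of $E_T$ have an end on the side with fewer vertices of $T$. By (b), that side has at most $8\Lambda ps$ tokens. By (c), each layer has at least $8\Lambda ps$ kept edges in the cut.

For large $c_1$, (T6) permits a union bound over all cuts. We can therefore fix an outcome in which:

- estimate (a) holds for every edge;
- there are at least $pk/8\ge k/K$ anchors;
- in each layer, every cut has at least as many kept edges as one of its sides has tokens.

**Step 3: connecting the tokens in $\Gamma$.** By the last property and the max-flow min-cut theorem, each layer can match the two halves of any bisection of the tokens by edge-disjoint paths of kept edges. By (T5), $O(\log^2n)$ layers embed an expander on the tokens. Embed $\mu$ such expanders, using different layers.

Assign a different anchor to each edge of $J$. Each vertex of $J$ then owns a block of at most three tokens. Let a token choose one of the $\mu$ expanders uniformly and walk in it to a uniform endpoint. Two walks conflict if they meet in the same expander. The conflict probabilities of a token sum to $\mathrm{poly}/\mu$, which is at most $1/24$ for a suitable $\mu=\mathrm{poly}$. This choice fixes $\ell$.

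By Joining, the vertices of $J$ receive edge-disjoint connected subgraphs of $\Gamma$. Each consists of kept edges other than anchors, and contains the hubs of the vertex's tokens.

**Step 4: connecting inside the hubs.** Reduce each subgraph to a minimal tree containing these hubs. With its tokens attached as leaves, the tree has at most three leaves, so it is subcubic. Joining the trees by their anchors gives a subdivision $J^*$ of $J$.

Each vertex of $J^*$ is a block of at most three ends of kept edges, all in one hub. Check every pair of nonadjacent blocks. Their ends belong to different kept edges, and these do not clash, so (a) allows us to apply Joining to the tails of Step 1. Let $B_x$ be the union of the tails of block $x$. ∎

### C. Proof of Theorem 2

We may assume that $G=G(f)$ is connected. Distances are always measured in $G$. Let $G_U$ be the interaction graph obtained by fixing the variables outside $U$ at their reference values. Let $N_U[A]$ be the closed neighborhood of $A$ in $G_U$.

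Call a set *solid* if the terms contained in it connect it. Terms and singletons are solid, and so is the union of two intersecting solid sets. If $A$ is connected in $G_U$, then $N_U[A]$ is solid, since it is the union of $A$ and the terms in $U$ that meet $A$.

A *spider* consists of solid sets $C,Q_1,\dots,Q_4$ such that each $Q_j$ meets $C$ and has four *private* variables. These are required to lie in none of the other four sets and to be pairwise nonadjacent in $G$. The definition does not depend on $U$.

**Claim 1** *A minimal solid set containing at most three given variables contains no spider.*

*Proof.* Suppose that it does. From each given variable, follow a chain of intersecting terms within the set, stopping at the first term that meets the spider. If the variable is already in the spider, use its singleton. The union of each chain is solid and meets the spider in a clique.

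For each chain choose one of the five sets that it meets. Some $Q_j$ is not chosen. The three chains and the other four sets form a solid set containing the given variables. This set contains at most three private variables of $Q_j$, which contradicts minimality. ∎

For a set $Y$, the *patches* of $Y$ in $U$ are the components of the hypergraph formed by the singletons of $Y\cap U$ and the terms in $U$ that meet $Y$. They are disjoint and solid.

**Claim 2** *Suppose that contracting the patches of $Y$ in $G_U$ leaves treewidth $\omega$. Then some $U'\subseteq U$ has $\mathrm{tw}(G_{U'})\ge\omega/(\log n)^{O(1)}$ and no spider inside $U'\cap Y$.*

*Proof.* Take a subcubic subgraph of the contracted graph by (T3). Its edges attach to each patch at no more than three variables. In each patch choose a minimal solid subset containing those variables. Obtain $U'$ by deleting the variables of $Y$ that lie in no chosen subset.

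An edge of $G_U$ that is not inside a patch comes from a term avoiding $Y$, so it survives. The subcubic graph is therefore a minor of $G_{U'}$. A spider in $U'\cap Y$ would lie in one patch, and hence in its chosen subset, contrary to Claim 1. ∎

**Step 1: a sparse restriction.** Put $R=400$ and $g=\Delta^{2R+5}$. Let $\Lambda$ be a sufficiently large constant multiple of $\Delta\log^3n$, and let $K=g\Lambda^{c_1}$. Apply Lemma 2 to $G$, with $k=\Omega(w)$ terminals.

Let $\Pi$ be the set of variables carrying ports, and let $V^*$ be its closed neighborhood in $G$. Make $V^*$ a multigraph as follows. Take the edges that it induces in $G$. In addition, cut each realizing path of Lemma 2 at its visits to $V^*$, and add one edge for each segment. The degree is $O(\Delta\log^3n)$.

For $S\subseteq V^*$, let $S_0$ be the set of ports sitting in $S$. At most $|\partial S|$ edges of the port graph leave $S_0$. Also $|S|\le(\Delta+1)|S_0|+|\partial S|$, and the same holds for the complements. Hence $V^*$ satisfies the cut conditions of Lemma 3, where $T$ is the set of at least $k/\Delta$ variables carrying marked ports.

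Let two variables conflict if their distance is at most $2R+4$. Apply Lemma 3 to a subcubic expander $J$ with $\Theta(k/(\Delta K))$ edges. Its treewidth is of the same order.

Extend each $B_x$ to a connected set of $G$ by adding the segments behind a spanning tree of $B_x$ and behind an edge to each neighboring set, where one is needed. Let $W$ be the union of the extended sets, and let $U$ be the closed neighborhood of $W$ in $G$. Then $G_U$ contains $G[W]$. Moreover $W\cap V^*\subseteq\bigcup_xB_x$, because the interiors of segments avoid $V^*$.

**Step 2: five rounds.** Let $Y_0$ be the complement of $\Pi$. Each of its patches lies in one cluster. A cluster has at most $(\Delta+1)K$ variables in $V^*$, and each of these lies in at most four sets $B_x$. So a cluster meets $O(\Delta K)$ extended sets. By (T2), contracting the patches of $Y_0$ in $G_U$ leaves treewidth $\Omega(k/(\Delta K)^2)$. Apply Claim 2 to $Y_0$.

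Next, color $J^*$ properly with four colors. Let $Y_i$ consist of the variables within distance $R+1$ of a set $B_x$ of color $i$. Sets of one color do not conflict, so each patch of $Y_i$ lies within distance $R+2$ of a single $B_x$. It thus has size $(\Delta\log n)^{O(1)}$. Apply (T2) and Claim 2 to $Y_1,\dots,Y_4$ in turn, and then pass to a component of largest treewidth. The resulting set, again called $U$, has
$$\mathrm{tw}(G_U)\ge w/(\Delta\log n)^{O(1)}.$$

This set contains no spider of diameter at most $R$. Such a spider cannot lie in $Y_0$, so it would contain some $v\in\Pi$. The variable $v$ is within distance one of a variable of $W$, which lies in $V^*$ and hence in some $B_x$. The spider would then lie in one of $Y_1,\dots,Y_4$.

**Step 3: cells.** A *seed* is a set that is connected in $G_U$ and whose largest distance from some member $v$ is exactly 6. It contains variables at distances $0,2,4,6$ from $v$, and these are pairwise nonadjacent. Every set that is connected in $G_U$ and has diameter at least 6 contains a seed.

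Take a maximal family of seeds whose closed neighborhoods in $G_U$ are disjoint. Start a cell with each such neighborhood. Attach each variable adjacent in $G_U$ to these neighborhoods to one of the cells that it touches. Each remaining component has diameter at most 5 by maximality. Attach it to a cell that it touches.

Every cell is connected and lies in a ball of radius 14. By (T2), the quotient graph $Q$ of $G_U$ has treewidth at least $w/(\Delta\log n)^{O(1)}$.

The graph $Q$ contains no tree with four leaves and at most 12 vertices. Otherwise, apply $N_U$ to the union of its inner cells and to each of its leaf cells. The seeds supply the private variables, so this is a spider of diameter at most $R$.

It follows that $Q$ is subcubic. It also follows that two vertices of degree three cannot be joined by a shortest path of length between 3 and 7. Such a path, with the two other neighbors of each end, would be a forbidden tree.

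Being within two steps in $Q$ is therefore an equivalence relation on the vertices of degree three. Call the closed neighborhood of a class a *junction*. A junction is connected and has at most 22 vertices. Different junctions are at least six steps apart.

The rest of $Q$ consists of paths attached only at their ends. Let $H$ have a vertex for each junction and an edge for each path joining two different junctions. Contracting the junctions of $Q$ gives a subdivision of $H$ with paths and cycles attached at single vertices. By (T2), $\mathrm{tw}(H)=\Omega(\mathrm{tw}(Q))$.

Keep five consecutive cells on each joining path, and merge all other cells into the junctions. Then $G_U$ is wired along $H$. ∎

### D. Proof of Theorem 3

Call a function of $(\mathbf x_A,\mathbf x_B)$ *additive* if it has the form $\alpha(\mathbf x_A)+\beta(\mathbf x_B)$.

**Lemma 4 (Connector)** *Let $f$ be positive, let the variables $a,b$ be connected in $G(f)$, and let $M$ be a set of other variables meeting every path between them. One can shrink domains in $M$ so that some $Z\in M$ has exactly two values, 0 and 1, whose restrictions $f_0,f_1$ satisfy the following.*

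1. *The variables $a$ and $b$ lie in different components $A$ and $B$ of $G(f_0)$.*
2. *For some instantiation of the set $O$ of remaining variables, $f_1/f_0$ is not additive.*

*Proof.* Shrink domains in $M$ for as long as $a$ and $b$ can be kept connected. Take a shortest path between them and a variable $Z\in M$ on it.

For each neighbor $Y$ of $Z$ on the path, call two values $z,z'$ equivalent if $f(z,\cdot)/f(z',\cdot)$ does not depend on $Y$. Each of these two equivalence relations has at least two classes, so some pair of values is inequivalent in both. Restricting $Z$ to this pair preserves its two path edges. The path is induced, so Lemma 1(2) preserves its other edges. By minimality, $Z$ has exactly two values, and $a,b$ are disconnected in both $G(f_0)$ and $G(f_1)$.

Write $f_0=f_Af_Bf_O$ and $g=f_1/f_0$. We first find an instantiation of $O$ at which $g$ depends on both $\mathbf x_A$ and $\mathbf x_B$. Suppose that there is none.

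Since $a,b$ are connected in $G(f)$, the function $g$ depends on $\mathbf x_A$ at some $\mathbf o$, and on $\mathbf x_B$ at some $\mathbf o'$. At $\mathbf o'$ it does not depend on $\mathbf x_A$, so $G(f_1)$ contains $G(f_A)$. Similarly, it contains $G(f_B)$. Thus $A$ and $B$ lie in two different components of $G(f_1)$, and for some partition $O=O_1\cup O_2$,
$$g=g_1(\mathbf x_A,\mathbf x_{O_1})\,g_2(\mathbf x_B,\mathbf x_{O_2})/f_O(\mathbf x_O).$$
Use $\mathbf o$ on $O_1$ and $\mathbf o'$ on $O_2$. Then $g$ depends on both $\mathbf x_A$ and $\mathbf x_B$, a contradiction.

Fix such an instantiation, and suppose that $g=\alpha+\beta$ there. Both summands are nonconstant. The identity
$$(\alpha+\beta)(\alpha'+\beta')-(\alpha+\beta')(\alpha'+\beta)=-(\alpha-\alpha')(\beta-\beta')$$
shows that, in $f_1$, every variable on which $\alpha$ depends interacts with every variable on which $\beta$ depends. An edge of $G(f_A)$ or $G(f_B)$ can be missing from $G(f_1)$ only if $g$ depends on both its ends. Hence $A\cup B$ is connected in $G(f_1)$, a contradiction. ∎

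**Step 1: pieces.** Let $D_1,\dots,D_5$ be the cells on an edge $e=uv$ of $H$. Let $f_e$ be the product of the $\psi_S$ over the terms meeting $D_2\cup D_3\cup D_4$. No other factor of $f$ involves these three middle cells. Apply Lemma 4 to $f_e$, with $M=D_3$, treating $D_1$ and $D_5$ as single variables $a$ and $b$. This gives a variable $Z_e$ and sets $A_e,B_e,O_e$.

Do this for every edge, and set every $Z_e$ to 0. Edges between variables outside the middle cells survive, by Lemma 1(2). Edges at variables in the middle cells are determined by the restricted $f_e$. The components of the interaction graph are therefore of two kinds:

- one *piece* for each vertex $u$ of $H$, consisting of its cell and the sets $A_e$ or $B_e$ on its side;
- components inside the sets $O_e$.

Fix each $O_e$ as in Lemma 4. With the $Z_e$ free again, the restricted function is
$$\prod_uf_u(\mathbf x_u)\prod_{e=uv}g_e(\mathbf x_u,\mathbf x_v)^{Z_e},$$
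where each $G(f_u)$ is connected and no $g_e$ is additive. All these restrictions are implemented by setting indicators to 0 or 1.

Give $Z_e$ the indicators $(1,t_e)$. Then
$$\mathcal F=\sum_{I\subseteq E(H)}\ \prod_{e\in I}t_e\prod_{C}P_C,\tag{2}$$
where $C$ ranges over the components of $(V(H),I)$, and $P_C$ is the polynomial of the product of the $f_u$ and $g_e$ in $C$. Write $P_u$ when $C$ is a vertex $u$, and $P_e$ when it is a single edge $e$.

**Step 2: a common zero.** By Lemma 1(4), the complex zero set $\mathcal V_u$ of $P_u$ is irreducible.

Associate with each point $\lambda\in\mathcal V_u$ the vector of monomials $(\prod_{x\sim\mathbf x_u}\lambda_x)_{\mathbf x_u}$. These vectors span the hyperplane $f_u^\perp$. Indeed, a linear form vanishing on all of them gives a polynomial divisible by $P_u$. That polynomial is zero or has the same degree as $P_u$, so it is a scalar multiple of $P_u$.

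Suppose that $P_e$ vanishes on $\mathcal V_u\times\mathcal V_v$, where $e=uv$. Then the bilinear form with matrix $f_uf_vg_e$ vanishes on $f_u^\perp\times f_v^\perp$. It therefore equals $\alpha'\otimes f_v+f_u\otimes\beta'$ for some real vectors $\alpha',\beta'$. Dividing by $f_uf_v$ shows that $g_e$ is additive, a contradiction.

Choose one indicator $\lambda_u$ in each piece, and write $P_u=R_u+\lambda_uQ_u$, with $R_u$ and $Q_u$ free of $\lambda_u$. Here $Q_u$ is nonzero and is not divisible by $P_u$. Thus no $P_e$ and no $Q_u$ vanishes identically on the irreducible variety $\prod_u\mathcal V_u$, and neither does their product.

Substitute $\lambda_u=-R_u/Q_u$ and choose suitable integers for the other indicators. We obtain a point $\lambda^0$ at which every $P_u$ is zero and every $P_e$ and $Q_u$ is nonzero. It is rational if $f$ is.

**Step 3: the leading coefficient.** Keep the other indicators at $\lambda^0$, and set
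$$\lambda_u=\lambda_u^0+\varepsilon m_u/Q_u(\lambda^0),\qquad t_e=\varepsilon^2d_e/P_e(\lambda^0).$$

In (2), an isolated vertex contributes $\varepsilon m_u$, and a single edge contributes $\varepsilon^2d_e(1+O(\varepsilon))$. A component with $i\ge2$ edges contributes $O(\varepsilon^{2i})$ and has at most $i+1<2i$ vertices. So exactly the matchings contribute at order $\varepsilon^{|V(H)|}$, and nothing contributes at lower order. ∎

### E. Proof of Theorem 4

By (T3), we may assume that the graph $G$ is connected and subcubic. Let $\Lambda$ be a sufficiently large constant multiple of $\log^2n$. Put $t=4\Lambda^{c_1}$, $g_0=t^{c_2}$ and $K=tg_0$, where the constant $c_2$ is chosen below. Apply Lemma 2.

**Step 1: groups.** A cluster with fewer than $g_0$ ports forms one *group*. Partition every other cluster into trees, also called groups, that carry between $g_0$ and $4g_0$ ports each. To do so, root a spanning tree at a leaf, repeatedly cut off a lowest subtree with at least $g_0$ ports, and merge the remainder into an adjacent group. A cluster has at most $t$ groups.

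Let $G^+$ have the groups as vertices. Its edges are the edges of $G$ between clusters, together with a clique on the groups of each cluster.

Let two ports conflict if they lie in the same group. Apply Lemma 3 to the port graph and to the target $J$ with every edge subdivided once. Map the sets $B_x$ to $G^+$. The images of the original vertices of $J$ are disjoint. The images along the interior of an edge form a connected set, which touches the images of its two ends and is disjoint from all other images. So $J$ is a minor of $G^+$. Since $J$ is subcubic, $G^+$ contains a subdivision $J_1$ of $J$.

It remains to simulate the cliques. Fix a cluster $C$ with more than one group. Let $X$ be the set of its vertices carrying ports used by $J_1$. Then $|X|\le z:=3t$.

**Step 2: a grid on the side of the ports.** Grids with the property proved in this step are known from [16]. We include an argument for our setting.

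Put $q=3z$, and let $\partial$ refer to edges inside $C$. Call $S\subseteq C$ *small* if $|\partial S|\le q$ and $S$ carries at most half the ports. A small set carries at most $q/\alpha<g_0$ ports. Partition $C$ into small sets with the fewest crossing edges. We may take the parts to be connected.

Contract the parts, and let $\omega'$ be the resulting treewidth. By (T1), deleting the edges at some $\omega'+1$ parts leaves pieces with at most half the ports each. The pieces can be arranged into two sides with at least a quarter of the ports each. Hence $(\omega'+1)q\ge\alpha g_0/4$.

By (T3), $C$ has an $h\times h$ grid minor whose branch sets are unions of parts. By choosing $c_2$, we can make $h$ exceed any fixed power of $t$.

We claim that *if a separation $(A,B)$ of $C$ has order at most $z$ and a row of the grid in $B$, then $A$ carries fewer than $g_0$ ports.*

The set $S=B\setminus A$ has $|\partial S|\le q$, so one of $S$ and $A$ is small. Suppose that $S$ is. It contains the at least $h-z$ columns that avoid $A\cap B$, and hence at least $h-z$ whole parts.

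While some part $P$ has $|\partial(S\setminus P)|<|\partial S|$, remove $P$ from $S$. This happens at most $q$ times. The inequality
$$|\partial(P\setminus S)|+|\partial(S\setminus P)|\le|\partial P|+|\partial S|$$
then gives $|\partial(P\setminus S)|\le|\partial P|$ for every part $P$. Thus $S$ and the nonempty sets $P\setminus S$ form a partition into small sets. Its total boundary is smaller by at least $(h-z-q)-q>0$. This contradiction proves the claim.

**Step 3: rooting the grid.** Among the separations $(A,B)$ of $C$ with $X\subseteq A$ and a row in $B$, choose one of least order. Put $Y=A\cap B$. The separation $(X,C)$ shows that $|Y|\le z$. Some $h'=\lfloor(h-z)/(z+1)\rfloor$ consecutive columns avoid $Y$. They lie in $B$ and contain an $h'\times h'$ subgrid.

Suppose that $G[B]$ has a separation $(A',B')$ of order less than $|Y|$, with $Y\subseteq A'$ and a row of the subgrid in $B'$. Then $(A\cup A',B')$ is a separation of $C$ of the same order. One of the $h'$ columns avoids its separator, and so lies in $B'$. Some full row avoids the separator and meets this column, so it too lies in $B'$. This contradicts the choice of $(A,B)$.

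By (T4), $G[B]$ therefore has a grid minor rooted at $Y$, whose side can be made to exceed any fixed power of $t$. If $Y$ is empty, we use the subgrid itself.

**Step 4: drawing the connections.** By the claim, every group of $C$ has a vertex outside $A$. From each used port, walk in the tree of its group toward that vertex, stopping at the first vertex of $Y$. These walks lie in $A$. They form disjoint trees, each containing exactly one vertex of $Y$.

Temporarily replace $G[B]$ by the following graph. It has a new vertex for each used group. That vertex is joined to the vertices of $Y$ reached in the group, and to other new vertices according to the clique edges of $J_1$. This graph is subcubic, has $O(t)$ vertices, and has degree at most one on $Y$.

After this replacement in every such cluster, $J_1$ is a minor, so there is a subdivision of $J$. Discard everything outside this subdivision.

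Draw what remains of each replacement graph in a disc, with $O(t^2)$ crossings, placing its vertices in $Y$ on the boundary in the order of the rooted grid. Replace each crossing by $\chi$. The result is a plane subcubic graph with $O(t^2)$ vertices. It is therefore a minor, respecting the roots, of a grid of side $t^{O(1)}$. Being subcubic with its roots as leaves, it has a subdivision in $G[B]$ with the same roots.

Inserting these subdivisions gives an expansion of $J$ in $G$. Since $K=(\log n)^{O(1)}$, the size bound follows from Lemma 3. ∎

### F. Proof of Theorem 5

Regard each edge as a bit. A vertex of weight $m$ contributes $m$ if none of its edges is chosen, 1 if exactly one is, and 0 otherwise. A vertex of degree two thus acts as the matrix
$$A(m)=\begin{pmatrix}m&1\\1&0\end{pmatrix}.$$
Edges have weight 1 unless stated otherwise. The gadgets below realize their relations up to nonzero constant factors. The construction of copying from a triangle is known from tensor calculus [10].

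- **Basic constraints.** $A(0)$ is negation, and $A(1)$ says that at most one of two bits is set. A vertex of degree three and weight 0 says that exactly one of three bits is set. A leaf of weight 1 leaves its bit free, and a leaf of weight 0 forces it to be 1.
- **Parity.** A triangle with vertex weights 0 and one leg at each vertex says that the legs have odd parity. Negating one leg gives XOR.
- **Copying.** We have $A(-1)\,\mathrm{diag}(1,-2)\,A(-1)=-\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Attaching this matrix to each leg of XOR gives $-4$ times the relation that all three bits are equal.
- **Conjunction.** Require exactly one of $(\bar a,c,p)$, exactly one of $(\bar b,c,q)$, and at most one of $(p,q)$. There is one solution $(p,q)$ if $c=a\wedge b$, and none otherwise.
- **Crossing.** Compute $s=a\oplus b$, and then $s\oplus a$ and $s\oplus b$. With three copying gadgets, this exchanges $a$ and $b$ in the plane.

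Write $\varphi$ with conjunctions and negations, and assemble it from these gadgets. Leave the inputs free, give the edge of input $i$ the weight $z_i$, and force the output to be 1. The matching polynomial of this graph is a nonzero multiple of $W_\varphi$.

Let $J$ be this graph with every edge subdivided twice. Let $\chi$ be the crossing gadget with every edge and leg subdivided twice. An expansion of $J$ then consists of gadget vertices joined by paths, each with $j\ge2$ inner vertices.

Such a path can simulate an edge of any weight $d$. If $j$ is even, use $A(0)^j=I$ and give the first edge weight $d$. If $j$ is odd, use
$$A(1)A(-1)A(1)A(0)^{j-3}=\mathrm{diag}(1,-1)$$
and give the first edge weight $-d$. Each crossing gadget passes both bits unchanged and contributes a nonzero constant factor. ∎
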